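# A Cutting Plane Method For Very Large Lyapunov Systems At Nearly The Cost Of Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability analysis leads to $k$ linear matrix inequalities of order $m$ in one symmetric $m\times m$ unknown $Y$, with $k$ far larger than $m$. Checking one candidate takes $O(km^\omega)$ operations, where $\omega$ is a matrix multiplication exponent, and the best general cutting plane methods make about $m^2$ checks. We give a randomized cutting plane method that removes this factor when $k$ is large enough. It applies to normalized inequalities made of a constant and a bounded number of terms $P^TYQ+Q^TYP$, which include Lyapunov's. Suppose that some $Y$ with $0\preceq Y\preceq I$ satisfies the system with margin $\epsilon$, and let $L=\ln(5m/\epsilon)$. With probability at least $3/4$ the method finds a strictly feasible point in
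$$O^*\big((kL+m^{15}L^{13})\,m^\omega\big)$$
real arithmetic operations, where $O^*$ hides powers of $\ln(2kmL)$. For $k\ge m^{15}L^{12}$ this is the cost of $O^*(L)$ checks. The exponent $\omega$ in the first term cannot be lowered without also lowering the cost of testing $k$ unrelated matrices for positive definiteness to high accuracy.

**Keywords:** Cutting plane methods, Lyapunov inequalities, semidefinite programming, sketching.

**AMS subject classification:** 65K05, 68W20, 90C22

## 1 Introduction

### 1.1 Motivation

Write $\mathcal S^m$ for the space of real symmetric matrices of order $m$. Our problem is to find $Y\in\mathcal S^m$ such that
$$0\preceq Y\preceq I,\qquad F_i(Y)\succ0,\quad i=1,\dots,k, \tag{1.1}$$
where
$$F_i(Y)=C_i+\sum_{(P,Q)\in\mathcal T_i}\left(P^TYQ+Q^TYP\right), \tag{1.2}$$
$C_i\in\mathcal S^m$, and $\mathcal T_i$ is a short list of pairs of $m\times m$ matrices. Many inequalities of control theory have this form [2]. The basic example asks for a common quadratic Lyapunov function of matrices $X_1,\dots,X_k$:
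$$\lambda Y-X_i^TY-YX_i\succeq0,\quad i=1,\dots,k,\qquad Y\succeq I. \tag{1.3}$$

Sun, Toh and Zhao [13] motivated their analytic center cutting plane method by (1.3) with very large $k$. They bounded the number of oracle calls by about $m^3/\epsilon^2$, where $\epsilon$ is the radius of a ball in the feasible set. That bound does not contain $k$, but the work does, since one call may have to form and factor all $k$ matrices $F_i(Y)$. We call this a *scan*. A scan costs $O(km^\omega)$ operations, and it is also how a proposed solution is verified. The example therefore raises a question that a count of cuts does not answer. When $k$ is very large, how much more does it cost to find a Lyapunov function than to verify one?

The high accuracy methods known to us all lose a power of $m$. There are $d=m(m+1)/2$ variables. The cutting plane methods of Vaidya [15] and of Lee, Sidford and Wong [7] make about $d$ scans, as does Clarkson's sampling scheme [6]. Their leading term is $km^{\omega+2}$, up to logarithms. The recent matrix Lee–Sidford barrier of Song and Zhang [11] needs about $\sqrt d$ Newton steps. At one scan per step this would give $km^{\omega+1}$, and merely reading the data at each step costs $km^3$. The running times stated in [11, 12] are for general semidefinite programs and are at least quadratic in the total matrix order $km$. Gradient methods [8] treat one inequality at a time, but their step bounds are polynomial in $1/\epsilon$.

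For dense scalar inequalities, van den Brand, Lee, Sidford and Song [4] showed that a tall linear program can be solved in nearly the time needed to read it. Their method does not handle matrix inequalities. Even for $km$ scalar inequalities in $d$ variables, its leading term is $km^3$.

We show that for very large $k$ no power of $m$ has to be lost. Under the normalization and margin assumptions below, a randomized method solves (1.1) in $O^*((kL+m^{15}L^{13})m^\omega)$ real operations, where $L=\ln(5m/\epsilon)$. This holds for classical and for fast matrix multiplication. The additive term is large and we have not tried to reduce it. The result is asymptotic, and we make no claim about practical performance or bit complexity.

The proof has three parts.

1. We accumulate the solution as a weighted sum of many centers. As in [13], the potential function contains a log-determinant barrier, here that of a random sample of the inequalities. Almost all of the $k$ slack matrices then increase monotonically, and on average they move slowly.
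2. We follow a monotone slack matrix through about $mL$ changes at the amortized cost of $O^*(L)$ factorizations. The tool is a tower of Gaussian sketches, each drawn from the previous one. It rests on a spectral estimate that is unaffected by a few arbitrarily large positive eigenvalues.
3. We use the sketches to locate, without a scan, the few inequalities that a query might violate.

Several devices come from earlier work. The sampling of constraints is in the spirit of [6]. The third part adapts from [4] the detection of large changes over dyadic time intervals and the exact verification that hides the randomness of a sketch. A tree of sketches appears in [3, 12]. Song and Zhang [12] use epochs and the fact that a slack matrix changes substantially in few directions within an epoch. Gaussian sketches for definiteness and for eigenvalues were studied in [9, 14], with errors governed by a norm of the whole matrix. The update within one level of our tower is algebraically that of the ensemble transform Kalman filter [1].

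### 1.2 Notations and Assumptions

For symmetric matrices we put $A\bullet B=\operatorname{tr}(AB)$. Eigenvalues are ordered as $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and balls are taken in the latter. For $S\succ0$ let
$$\|\Delta\|_S:=\|S^{-1/2}\Delta S^{-1/2}\|_F .$$
For symmetric $\Delta$ we have
$$\pm\Delta\preceq\|\Delta\|_S\,S,\qquad\text{and}\qquad \|\Delta\|_{S'}\le\kappa\|\Delta\|_S\ \text{ if }\ 0\prec S\preceq\kappa S'. \tag{1.4}$$

We charge one unit for a real arithmetic operation, comparison, square root or logarithm, and for drawing a uniform index or a standard Gaussian. Let $\omega\in(2,3]$ be any number such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. Within the same bound, recursive block Cholesky factorization (cf. [5]) of $S\in\mathcal S^m$ gives either $K$ and $K^{-1}$ with $S=KK^T$, or a vector $v\ne0$ with $v^TSv\le0$.

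Let $\Omega:=\{Y\in\mathcal S^m:0\preceq Y\preceq I\}$. Our assumptions are these.

**A1:** Each $F_i$ is given in the form (1.2) with at most $J$ pairs, where $J$ is a constant.

**A2:** $\|F_i(Y)\|_2\le1$ for all $Y\in\Omega$ and all $i$.

**A3:** For a given $\epsilon\in(0,1/2]$ there is an unknown $Y^\epsilon\in\Omega$ with $F_i(Y^\epsilon)\succeq\epsilon I$ for all $i$.

A2 can be arranged by scaling each inequality. We set
$$L:=\ln(5m/\epsilon),\qquad \ell:=\ln(2kmL).$$
The notation $O^*$ hides constant powers of $\ell$, but not of $L$. The symbols $c_1,c_2,c_3$ denote sufficiently large constants, chosen in this order. We refer to the $i$th inequality as *block* $i$.

Section 2 states the method in terms of an oracle. Section 3 bounds the movement of the slack matrices, and Section 4 develops the tower of sketches. Section 5 builds the oracle and proves the main result, Theorem 5.5.

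## 2 A cutting plane method with a sampled potential function

Define $\hat F_i(Y):=F_i(Y)-\frac\epsilon2I$ and $\hat C_i:=C_i-\frac\epsilon2I$. Let
$$\mathcal F_i(Z,\tau):=\tau\hat C_i+\sum_{(P,Q)\in\mathcal T_i}\left(P^TZQ+Q^TZP\right).$$
This map is linear on $\mathcal S^m\times\mathbb R$, and $\mathcal F_i(Y,1)=\hat F_i(Y)$. Put
$$\Gamma:=\{Y\in\Omega:\hat F_i(Y)\succ0\text{ for all }i\}.$$
By A2 and A3, $\Gamma$ contains $(1-\epsilon/4)Y^\epsilon+(\epsilon/4)\Omega$. Hence it contains a ball of radius $\epsilon/8$.

Let $N\ge8$ be the least power of two that is at least $c_1m^2L^2$, and let
$$\delta:=\frac1{mN},\qquad \alpha_t:=\delta(1+\delta)^t .$$
Let $T$ be the least integer with $(1+\delta)^T\ge1+2/\epsilon$, and let
$$\eta:=\frac1{NT^2},\qquad n:=\lceil c_2m^2\ell/\eta\rceil .$$
Since $\sum_{s<t}\alpha_s=(1+\delta)^t-1$, we have
$$\sum_{t<T}\alpha_t\ge\frac2\epsilon,\qquad(1+\delta)^T\le\frac4\epsilon,\qquad\frac1\delta\le T\le\frac{2L}\delta,\qquad\eta\le\delta^2. \tag{2.1}$$

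The method generates matrices $Y_0,Y_1,\dots$. They define
$$x_t:=\sum_{s<t}\alpha_s(Y_s,1),\qquad S_{it}:=I+\mathcal F_i(x_t)=I+\sum_{s<t}\alpha_s\hat F_i(Y_s).$$
We call $S_{it}$ the *slack matrix* of block $i$. Any one slack matrix can be formed from $x_t$ in $O(m^\omega)$ operations.

Let $R$ be a list of $n$ indices, and let "avg" denote the average over $i\in R$, with multiplicity. The *working set* of iteration $t$ is
$$\Omega_t:=\left\{Y\in\Omega:\ \hat F_i(Y)\succ0\ \ (i\in R),\quad S_{it}+\alpha_t\hat F_i(Y)\succ\tfrac12I\ \ (1\le i\le k)\right\}.$$
Its *potential function* is the convex function
$$\phi_t(Y):=3m\delta^2+\operatorname{avg}\left[\alpha_tS_{it}^{-1}\bullet\hat F_i(Y)-(1+\delta)\ln\frac{\det(S_{it}+\alpha_t\hat F_i(Y))}{\det S_{it}}\right].$$
Let $\phi_t^*$ be the infimum of $\phi_t$ on $\Omega_t$, and let $\gamma:=\epsilon^2\delta^4/2$. A point $Y\in\Omega_t$ with $\phi_t(Y)\le\phi_t^*+\gamma$ is an *approximate center* of $\Omega_t$.

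**The cutting plane method**

**Step 0.** Draw the $n$ entries of $R$ independently and uniformly from $\{1,\dots,k\}$. Set $t=0$ and $x_0=0$.

**Step 1.** Compute an approximate center $Y_t$ of $\Omega_t$ by cutting planes, as in Lemma 2.3.

**Step 2.** Set $x_{t+1}=x_t+\alpha_t(Y_t,1)$ and increase $t$ by one. If $t<T$, go to Step 1.

**Step 3.** Return $\bar Y=\sum_{t<T}\alpha_tY_t\big/\sum_{t<T}\alpha_t$.

**Lemma 2.1** *We have $S_{it}\succ\frac12I$ and $\Gamma\subset\Omega_t$ for all $i$ and $t$. The output lies in $\Omega$ and satisfies $F_i(\bar Y)\succ\frac\epsilon4I$ for all $i$.*

**Proof.** If $S_{it}\succ\frac12I$ for all $i$, then $\Gamma\subset\Omega_t$, and $Y_t\in\Omega_t$ gives $S_{i,t+1}\succ\frac12I$. The first claim follows by induction from $S_{i0}=I$. The output is a convex combination of points of $\Omega$, and by (2.1),
$$\hat F_i(\bar Y)=\frac{S_{iT}-I}{\sum_t\alpha_t}\succ-\frac\epsilon4I.\qquad\square$$

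We measure the effect of a point $Y$ on block $i$ by the truncated *movement*
$$\mu_{it}(Y):=\min\left\{1,\ \|\alpha_t\hat F_i(Y)\|_{S_{it}}^2\right\}.$$
The bracket in the definition of $\phi_t$ is the sum of
$$\psi(\lambda):=\lambda-(1+\delta)\ln(1+\lambda)$$
over the eigenvalues $\lambda$ of $\alpha_tS_{it}^{-1/2}\hat F_i(Y)S_{it}^{-1/2}$.

**Lemma 2.2** *(a) If $\hat F_i(Y)\succ0$ for all $i\in R$, then $\phi_t(Y)\ge m\delta^2+\frac18\operatorname{avg}\mu_{it}(Y)$.*

*(b) On $\Omega_t$ we have $\phi_t\le1/\epsilon$. For $Y,Y'\in\Omega_t$, the second derivative of $\sigma\mapsto\phi_t(Y+\sigma(Y'-Y))$ is at most $1/\epsilon^2$ on $[0,1]$.*

**Proof.** For $0\le\lambda\le1$ we have $\psi(\lambda)\ge\lambda^2/4-\delta\lambda\ge\lambda^2/8-2\delta^2$, and $\psi$ increases on $[1,\infty)$. So $\psi(\lambda)\ge\frac18\min\{1,\lambda^2\}-2\delta^2$ for all $\lambda\ge0$. Summing over the eigenvalues gives (a).

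For $i\in R$ and $Y\in\Omega_t$ we have $S_{it}\succeq I$ and $0\prec\hat F_i(Y)\preceq I$. Also $m\alpha_t\le4/(N\epsilon)\le1/(2\epsilon)$. Hence $\phi_t\le3m\delta^2+m\alpha_t\le1/\epsilon$. The second derivative is
$$(1+\delta)\operatorname{avg}\|\alpha_t(\hat F_i(Y')-\hat F_i(Y))\|^2_{S_i'}$$
for certain $S_i'\succeq I$. This is at most $2m\alpha_t^2\le1/\epsilon^2$. $\square$

The unsampled blocks are accessed only through the following **oracle**. Given a *query* $Y$ in iteration $t$, it returns the least $i$ for which
$$S_{it}+\alpha_t\hat F_i(Y)\succ\tfrac12I \tag{2.2}$$
fails, or reports that there is none.

We use Vaidya's theorem [15] in this form. Let $\mathcal K\subset\Omega$ be a convex set given by a separation routine, let $0<\rho<1/2$, and let $d=\dim\mathcal S^m$. A deterministic algorithm finds a point of $\mathcal K$ or shows that $\mathcal K$ contains no ball of radius $\rho$. It makes $O(d\ln(d/\rho))$ calls and $O(d^3)$ further operations per call.

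**Lemma 2.3** *An approximate center $Y_t$ can be computed deterministically with at most $N$ queries and $O(N(nm^\omega+m^6))$ further operations. Every query $Y$ satisfies $\hat F_i(Y)\succ0$ for $i\in R$, and $\phi_t(Y)\le3\phi_t(Y_t)$.*

**Proof.** A *trial at level $\beta$* applies Vaidya's algorithm to $\mathcal K=\{Y\in\Omega_t:\phi_t(Y)\le\beta\}$ with $\rho=\epsilon^2\gamma/32$. The separation routine checks, in order, that $Y\in\Omega$, that $\hat F_i(Y)\succ0$ for $i\in R$, and that $\phi_t(Y)\le\beta$. Only if all three hold does it query the oracle. A violated matrix inequality yields a cut through a vector $v$ on which it fails, and a violated level constraint yields the gradient cut. A cut with zero normal shows that $\mathcal K$ is empty. Apart from the query, one call costs $O(nm^\omega+m^3)$ operations.

A trial finds a point whenever $\beta\ge\phi_t^*+\gamma/2$. To see this, take $Y^\circ\in\Omega_t$ with $\phi_t(Y^\circ)\le\phi_t^*+\gamma/4$. By convexity and Lemma 2.2, $\mathcal K$ contains $Y^\circ+\frac{\epsilon\gamma}4(\Gamma-Y^\circ)$, which contains a ball of radius $\rho$.

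Start with $\beta=\delta^2/2<\phi_t^*$ and double $\beta$ until a trial finds a point. Then bisect between an unsuccessful and a successful level until they differ by at most $\gamma/2$. Unsuccessful levels are below $\phi_t^*+\gamma/2$, so the last point found is an approximate center. Every level used is at most $2\phi_t^*+\gamma\le3\phi_t^*\le3\phi_t(Y_t)$.

There are $O(L+\ln N)$ trials, each with $O(m^2(L+\ln N))$ calls. The total is $O(m^2(L+\ln c_1)^2)$, which is at most $N$ if $c_1$ is large. $\square$

**Remark.** Once $R$ is fixed and the oracle answers correctly, all iterates and queries are determined. We call this the *exact run*. It is independent of the randomness that we shall use to implement the oracle.

## 3 Movement of the slack matrices

This section concerns the exact run. We first show that the potential values of all $T$ centers together are small.

**Lemma 3.1** $\displaystyle\sum_{t<T}\phi_t(Y_t)\le 9L/N$.

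**Proof.** Fix $Y^*\in\Gamma$ and put
$$g_t:=\alpha_t\operatorname{avg}\left[S_{it}^{-1}\bullet\hat F_i(Y^*)\right]\ge0 .$$
Let $D_t$ be the derivative of $\phi_t$ at $Y_t$ in the direction $Y^*-Y_t$. Since $Y^*\in\Omega_t$, Lemma 2.2(b) gives
$$-\gamma\le\sigma D_t+\frac{\sigma^2}{2\epsilon^2}\qquad(0\le\sigma\le1).$$
The choice $\sigma=\epsilon^2\delta^2$ yields $D_t\ge-\delta^2$. On the other hand, $\alpha_{t+1}=(1+\delta)\alpha_t$, so
$$\begin{aligned}
D_t&=\alpha_t\operatorname{avg}\left[\left(S_{it}^{-1}-(1+\delta)S_{i,t+1}^{-1}\right)\bullet\left(\hat F_i(Y^*)-\hat F_i(Y_t)\right)\right]\\
&=g_t-g_{t+1}-\operatorname{avg}\sum_\lambda\left[\lambda-\frac{(1+\delta)\lambda}{1+\lambda}\right],
\end{aligned}$$
where $\lambda$ runs over the eigenvalues of $\alpha_tS_{it}^{-1/2}\hat F_i(Y_t)S_{it}^{-1/2}$. As $\lambda/(1+\lambda)\le\ln(1+\lambda)$, the last bracket is at least $\psi(\lambda)$. Therefore
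$$\phi_t(Y_t)\le g_t-g_{t+1}+(3m+1)\delta^2 .$$
We have $g_0\le m\delta$ and $T\le2L/\delta$, so the sum over $t$ is at most $m\delta(1+8L)\le9L/N$. $\square$

The iterates depend on $R$. To pass from the sample to all blocks we therefore need a uniform estimate. For $Y\in\mathcal S^m$, $x,h\in\mathcal S^m\times\mathbb R$ and $u\in\mathbb R$, let
$$\begin{aligned}
\mathcal I(Y)&:=\{i:\hat F_i(Y)\not\succ0\},\\
\mathcal I(x,h,u)&:=\{i:I+\mathcal F_i(x)\succ0,\ \ \|\mathcal F_i(h)\|^2_{I+\mathcal F_i(x)}>u\}.
\end{aligned}$$

**Lemma 3.2** *With probability at least $9/10$, every set $\mathcal I$ of either kind satisfies*
$$|\mathcal I|/k\le2\operatorname{avg}\mathbf 1_{\{i\in\mathcal I\}}+\eta. \tag{3.1}$$

**Proof.** Positive definiteness is decided by the leading principal minors. For $S\succ0$, the condition $\|\Delta\|_S^2>u$ means $\operatorname{tr}[(\operatorname{adj}(S)\Delta)^2]>u(\det S)^2$. So the sets of each kind are determined by the signs of at most $k(m+1)$ polynomials of degree at most $2m+1$ in $O(m^2)$ variables.

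Any $p$ polynomials of degree at most $D$ in $v$ real variables have at most $(O(pD))^v$ sign patterns [10]. Hence there are $\exp(O(m^2\ell))$ distinct sets. A set with $|\mathcal I|\le\eta k$ always satisfies (3.1). By Chernoff's bound, any other fixed set violates it with probability at most $\exp(-\eta n/8)\le\exp(-c_2m^2\ell/8)$. Take a union bound. $\square$

Call block $i$ *regular* if $\hat F_i(Y_t)\succ0$ for all $t<T$. By A2 and (2.1), a regular block satisfies
$$I=S_{i0}\preceq S_{i1}\preceq\cdots\preceq S_{iT},\qquad\ln\det S_{iT}\le mL. \tag{3.2}$$
The method does not know which blocks are regular.

**Theorem 3.3** *Suppose that $R$ satisfies the conclusion of Lemma 3.2. Then at most $k/(NT)$ blocks are irregular, and*
$$\sum_{t<T}\sum_{i=1}^k\mu_{it}(Y_t)\le\frac{144\,kL}N,\qquad\sum_{t<T}\sum_{Y}\sum_{i=1}^k\mu_{it}(Y)\le432\,kL, \tag{3.3}$$
*where $Y$ runs over the queries of iteration $t$.*

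**Proof.** The set $\mathcal I(Y_t)$ does not meet $R$, so it has at most $\eta k$ elements. There are thus at most $\eta kT=k/(NT)$ irregular blocks.

Let $Y$ be $Y_t$ or a query of iteration $t$. Apply (3.1) to $\mathcal I(x_t,\alpha_t(Y,1),u)$ and integrate over $u\in[0,1]$. By Lemma 2.2(a) and $\eta\le\delta^2$,
$$\frac1k\sum_{i=1}^k\mu_{it}(Y)\le2\operatorname{avg}\mu_{it}(Y)+\eta\le16\,\phi_t(Y).$$
Now (3.3) follows from Lemmas 3.1 and 2.3. $\square$

Until the proof of Theorem 5.5, we fix such a list $R$ and its exact run.

## 4 A tower of sketches for a sequence of slack matrices

An *$r$-sketch* is a matrix with $r$ columns and independent $N(0,1/r)$ entries. Let $H$ be an $r$-sketch with $s$ rows, let $B\in\mathcal S^r$ be fixed, and let $0<\vartheta\le1$. Then
$$\Pr\left\{\left\|HBH^T-\frac{\operatorname{tr}B}rI\right\|_2>\vartheta\|B\|_2\right\}\le2\cdot9^s\exp(-c\vartheta^2r) \tag{4.1}$$
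for an absolute constant $c>0$. This follows by applying Bernstein's inequality to $u^THBH^Tu$ for each $u$ in a $\frac14$-net of the unit sphere [16, Sections 2.8 and 4.4].

We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $\exp(-c'\ell)$, where $c'$ can be made arbitrarily large by increasing $c_3$. We shall use only polynomially many such events, in terms of $k$, $m$ and $L$, so w.h.p. they all hold together. Put
$$q:=\lceil\log_2m\rceil+1,\qquad\theta:=\frac1{32q},\qquad r_*:=\lceil c_3\ell/\theta^2\rceil=O^*(1).$$
If $G$ is an $r$-sketch with $r\ge r_*$ and $u$ is fixed, then (4.1) gives w.h.p.
$$(1-\theta)\|u\|^2\le\|G^Tu\|^2\le(1+\theta)\|u\|^2. \tag{4.2}$$

For a symmetric matrix $A$ and an integer $p\ge0$, define
$$w_p(A):=\max\{0,-\lambda_{\min}(A)\}+\max\{0,\lambda_{p+1}(A)\}.$$
The second term is zero if $A$ has order at most $p$. This quantity ignores the $p$ largest eigenvalues but sees every negative one. The next lemma says that a sketch can hardly reduce it, whatever the norm and order of $A$.

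**Lemma 4.1** *Let $A$ be fixed and let $G$ be an $r$-sketch with $r\ge r_*\max\{1,p/2\}$. Then w.h.p.*
$$w_p(A)\le(1+\theta)\,w_p(G^TAG).$$

**Proof.** Let $s=p+2$ and $\vartheta=\theta/10$. Append $s$ zero rows and columns to $A$, and $s$ Gaussian rows to $G$. This changes neither $w_p(A)$ nor $M:=G^TAG$, and afterwards $w_p(A)=\lambda_{p+1}(A)-\lambda_{\min}(A)$. By rotation invariance we may assume that $A$ is diagonal.

Let $\Lambda$ be the diagonal matrix of order $s$ formed by the $p+1$ largest eigenvalues of $A$, followed by the smallest. Let $H$ consist of the corresponding rows of $G$. Then
$$M=H^T\Lambda H+B,$$
where $B$ is independent of $H$. Put $a=\lambda_{\min}(M)$ and $b=\lambda_{p+1}(M)$, so that $b-a\le w_p(M)$. Since $M-B$ has rank at most $s$, interlacing gives $\lambda_j(B)\in[a,b]$ for $2s<j\le r-s$.

Let $\bar\lambda\in[a,b]$ be the mean of these $r-3s$ eigenvalues, let $\Pi$ be the orthogonal projector onto the span of their eigenvectors, and let $B_0=\Pi(B-\bar\lambda I)\Pi$. These objects depend only on $B$. They satisfy
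$$\operatorname{tr}B_0=0,\qquad\|B_0\|_2\le b-a,\qquad\operatorname{tr}\Pi\ge(1-\vartheta)r .$$
Conditioning on $B$ and applying (4.1) twice, we get w.h.p.
$$W:=H\Pi H^T\succeq(1-2\vartheta)I,\qquad\|HB_0H^T\|_2\le\vartheta(b-a).$$

Let $\kappa=1/(1-2\vartheta)$. For a unit vector $u\in\mathbb R^s$ put $z=\Pi H^TW^{-1}u$. Then $Hz=u$, $\|z\|^2\le\kappa$ and $|z^TB_0z|\le\kappa^2\vartheta(b-a)$. Moreover,
$$u^T\Lambda u=z^T(M-\bar\lambda I)z-z^TB_0z .$$
Taking for $u$ the last coordinate vector, we obtain
$$\lambda_{\min}(A)\ge-\kappa(\bar\lambda-a)-\kappa^2\vartheta(b-a).$$
The linear map $u\mapsto z$ is injective, so it carries the span of the first $p+1$ coordinate vectors to a subspace of dimension $p+1$. By the Courant–Fischer theorem, some unit $u$ in that span has $z^TMz\le b\|z\|^2$. For this $u$,
$$\lambda_{p+1}(A)\le u^T\Lambda u\le\kappa(b-\bar\lambda)+\kappa^2\vartheta(b-a).$$
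When we subtract the two bounds, $\bar\lambda$ cancels. We get $w_p(A)\le(\kappa+2\kappa^2\vartheta)(b-a)\le(1+\theta)(b-a)$. $\square$

**Lemma 4.2** *Let $B\succeq0$, of order $O^*(m)$, and a vector $z$ be fixed. Let $G$ be an $r$-sketch with $r\ge r_*$. Then w.h.p.*
$$\ln\det(I+G^TBG)\le(1+\theta)\ln\det(I+B), \tag{4.3}$$
$$z^TG(I+G^TBG)^{-1}G^Tz\le(1+\theta)\,z^T(I+B)^{-1}z. \tag{4.4}$$

**Proof.** Let $u_j$ be orthonormal eigenvectors of $B$. By Hadamard's inequality, (4.2) and Bernoulli's inequality,
$$\det(I+G^TBG)=\det(I+B^{1/2}GG^TB^{1/2})\le\prod_j\left(1+\lambda_j(B)\|G^Tu_j\|^2\right)\le\det(I+B)^{1+\theta}.$$
Next let $u=(I+B)^{-1}z$, so that $z=u+Bu$. For every vector $y$, the Cauchy–Schwarz inequality gives
$$(y^TG^Tz)^2\le\left(\|y\|^2+y^TG^TBGy\right)\left(\|G^Tu\|^2+u^TBu\right).$$
So the left side of (4.4) is at most $\|G^Tu\|^2+u^TBu$. Now apply (4.2). $\square$

Let $\Sigma_0=I,\Sigma_1,\dots,\Sigma_E$, with $E\le2mL$, be a fixed sequence of positive definite matrices of order $m$, presented one at a time. A *tower* for this sequence has levels $j=0,\dots,q$. Put
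$$p_j:=2^{q-j},\qquad r_0:=m,\qquad r_j:=p_jr_*\quad(1\le j\le q).$$
Level $j$ stores a time $a_j$ and an $m\times r_j$ matrix $U_j$. We always have $a_0=0$ and $U_0=I$. For $S\in\mathcal S^m$ let
$$A_j(S):=U_j^T(S-\Sigma_{a_j})U_j .$$
Level $j$ *accepts* $S$ if
$$A_j(S)\succ-\theta I\qquad\text{and}\qquad\det\left(I+\theta^{-2}A_j(S)^2\right)\le2^{p_j}. \tag{4.5}$$
For $j=0$ the second condition is omitted. If level $j$ accepts $S$, then at most $p_j$ eigenvalues of $A_j(S)$ exceed $\theta$. For $j=0$ this holds because $p_0\ge m$.

**Update $e$ of the tower**

**Step 1.** If $e=0$, take $j=0$. Otherwise test the levels $q-1,q-2,\dots,0$ in turn, and let $j$ be the first that accepts $\Sigma_e$. If none accepts, the tower *fails* and stops for good.

**Step 2.** For $j'=j,\dots,q-1$ in turn, factor $I+A_{j'}(\Sigma_e)=K_{j'}K_{j'}^T$, draw a fresh $r_{j'+1}$-sketch $G_{j'}$, and set
$$U_{j'+1}=U_{j'}K_{j'}^{-T}G_{j'},\qquad a_{j'+1}=e .$$

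**Step 3.** Output the $m\times r_*$ matrix $U_q$.

The *width* of an update is $r_{j+1}$, where $j$ is the last level tested. Update $0$ has width $r_1$.

After each successful update, level $j$ accepts $\Sigma_{a_{j+1}}$ for every $j<q$. If we write
$$B_j(S):=K_j^{-1}U_j^T(S-\Sigma_{a_{j+1}})U_jK_j^{-T},$$
then for every $S$,
$$I+A_j(S)=K_j\left(I+B_j(S)\right)K_j^T,\qquad A_{j+1}(S)=G_j^TB_j(S)G_j. \tag{4.6}$$
For fixed $S$ and $v$, the matrix $B_j(S)$ and the vector $K_j^{-1}U_j^Tv$ are determined before $G_j$ is drawn. We may therefore apply Lemmas 4.1 and 4.2 to each draw, conditionally on the past, and take a union bound over all draws. The conclusions then hold for whichever levels are present at a later time.

**Theorem 4.3** *Fix $e$ and $v\in\mathbb R^m$, and let $U$ be the output of update $e$.*

*(a) W.h.p., either the tower fails at or before update $e$, or*
$$\Sigma_e\succeq\tfrac34I\qquad\text{and}\qquad\|U^Tv\|^2\ge\tfrac18\,v^T\Sigma_e^{-1}v .$$

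*(b) Suppose that $\Sigma_0\preceq\cdots\preceq\Sigma_E$ and $\ln\det\Sigma_E\le mL$. Then the tower never fails. W.h.p.,*
$$\|U^Tv\|^2\le2\,v^T\Sigma_e^{-1}v,$$
*and the widths of all updates sum to $O^*(mL)$.*

**Proof.** (a) Consider the tower after a successful update $e$. We claim that for each fixed $S\in\mathcal S^m$, w.h.p.,
$$w_0(A_q(S))\le\tfrac18\quad\Longrightarrow\quad S\succeq\tfrac34I. \tag{4.7}$$
Let $\pi_q=0$ and $\pi_j=p_j+\pi_{j+1}$, so that $\pi_j\le2p_j$. Put $\zeta_j=w_{\pi_j}(A_j(S))$, and suppose that $\zeta_{j+1}\le\frac14$. Let $\beta_-$ and $\beta_+$ be the two terms of $w_{\pi_{j+1}}(B_j(S))$. By Lemma 4.1 and (4.6),
$$\beta_-+\beta_+\le(1+\theta)\zeta_{j+1}\le\tfrac12 .$$
Since level $j$ accepts $\Sigma_{a_{j+1}}$, we have $K_jK_j^T\succeq(1-\theta)I$. Hence
$$I+A_j(S)\succeq(1-\theta)(1-\beta_-)I .$$
Now let $z$ be orthogonal to the eigenvectors of $K_jK_j^T$ with eigenvalue above $1+\theta$, and let $K_j^Tz$ be orthogonal to the eigenvectors of $B_j(S)$ with eigenvalue above $\beta_+$. These are at most $p_j+\pi_{j+1}=\pi_j$ linear conditions. By (4.6) they imply
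$$z^T(I+A_j(S))z\le(1+\beta_+)(1+\theta)\|z\|^2 .$$
It follows that
$$\zeta_j\le\beta_-+\beta_++3\theta\le\zeta_{j+1}+4\theta .$$
If $\zeta_q\le\frac18$, downward induction gives $\zeta_j\le\frac18+4(q-j)\theta\le\frac14$ for all $j$. Since $A_0(S)=S-I$, this proves (4.7).

The choice $S=\Sigma_e$ has $A_q(S)=0$, so $\Sigma_e\succeq\frac34I$. For $v\ne0$, the matrix $S=\Sigma_e-vv^T/(v^T\Sigma_e^{-1}v)$ is singular. Hence (4.7) forces
$$\frac18<w_0(A_q(S))=\frac{\|U^Tv\|^2}{v^T\Sigma_e^{-1}v}.$$

(b) Every tested matrix $A_j(\Sigma_e)$ is now positive semidefinite, so level $0$ always accepts. Also $B_j(\Sigma_b)\succeq0$ for $b\ge a_{j+1}$. After update $e$, let
$$\chi_j=v^TU_j\left(I+A_j(\Sigma_e)\right)^{-1}U_j^Tv .$$
By (4.6) and (4.4) with $z=K_j^{-1}U_j^Tv$, we have $\chi_{j+1}\le(1+\theta)\chi_j$. The upper bound follows because $\chi_0=v^T\Sigma_e^{-1}v$, $\chi_q=\|U^Tv\|^2$ and $(1+\theta)^q\le2$.

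It remains to bound the widths. A *version* of level $j$ lives from the time $a$ at which it is created to the time $b$ at which it is replaced, with $b=E$ if it is never replaced. Its *growth* is $\ln\det(I+A_j(\Sigma_b))$, computed with that version's data. The versions of level $j+1$ drawn from it divide $[a,b]$ into consecutive intervals. By (4.3) and (4.6), the one living on $[a',b']$ has growth at most
$$(1+\theta)\left[\ln\det(I+A_j(\Sigma_{b'}))-\ln\det(I+A_j(\Sigma_{a'}))\right].$$
These bounds telescope. So the total growth of level $j+1$ is at most $1+\theta$ times that of level $j$. Level $0$ has growth $\ln\det\Sigma_E$, and hence every level has total growth at most $2mL$.

A version of level $j\ge1$ that rejects $\Sigma_b$ is replaced at time $b$, and it is the second condition in (4.5) that fails. For $\lambda\ge0$,
$$\ln(1+\lambda^2/\theta^2)\le2\ln(1+\lambda/\theta)\le\frac2\theta\ln(1+\lambda).$$
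The growth of that version is therefore at least $\theta p_j/3$, so level $j$ rejects at most $6mL/(\theta p_j)$ times. An update $e\ge1$ of width $r_j$ with $j<q$ includes a rejection by level $j$. The total width is thus at most
$$r_1+Er_q+\sum_{j=1}^{q-1}\frac{6mL\,r_j}{\theta p_j}=O^*(mL).\qquad\square$$

We give each block two independent towers for the sequence $\Sigma_e=S_{i,eN}$, $0\le eN<T$. By (2.1), $E\le2mL$. The next lemma uses the structure (1.2).

**Lemma 4.4** *W.h.p., all updates of all $2k$ towers take $O^*((k+m)Lm^\omega)$ operations.*

**Proof.** With $U_j$ we store $\hat C_iU_j$, the products $PU_j$ and $QU_j$ for $(P,Q)\in\mathcal T_i$, and the matrix $U_j^T\mathcal F_i(x_{a_jN})U_j$. Let $x_{eN}=(Z,\tau)$. To test level $j$ we need
$$U_j^T\mathcal F_i(x_{eN})U_j=\tau U_j^T(\hat C_iU_j)+\sum_{(P,Q)\in\mathcal T_i}\left[(PU_j)^TZ(QU_j)+\text{its transpose}\right].$$
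The data of the next level are obtained from this matrix and the stored products by multiplication with $K_j^{-T}G_j$ and its transpose.

Consider an update of width $r=O^*(m)$. Apart from the products $Z(QU_j)$, it consists of $O^*(1)$ factorizations of order $O(r)$ and $O^*(1)$ products in which two dimensions are $O(r)$ and the third is $O^*(m)$. These cost $O^*(mr^{\omega-1})$, which is $O^*(rm^{\omega-1})$.

The matrix $Z$ is the same for all blocks. We perform update $e$ on all towers together, level by level, and place side by side all matrices $QU_j$ needed at one level. If they have $w$ columns in total, multiplying by $Z$ costs $O((w+m)m^{\omega-1})$. So the whole cost is $O^*(m^{\omega-1})$ per unit of width, plus $O^*(m^\omega)$ for each $e$.

By (3.2) and Theorem 4.3(b), the regular blocks have total width $O^*(kmL)$. An irregular block has total width $O^*(m^2L)$, and there are at most $k/(NT)\le k/m$ of these. $\square$

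## 5 Construction of the oracle and complexity

At any moment a block is either *watched* or *exceptional*. Initially all blocks are watched, and an exceptional block stays exceptional. A watched block $i$ has a *probe*. This is a pair $U,V$ of $m\times r_*$ matrices, created in some iteration $t_i$, and it defines the linear map
$$\mathcal B_i(h):=U^T\mathcal F_i(h)V .$$
A *tower probe* consists of the outputs of the two towers of the block. A *direct probe* is $U=K^{-T}G$, $V=K^{-T}G'$, where $S_{it_i}=KK^T$ and $G,G'$ are fresh $r_*$-sketches. It costs $O^*(m^\omega)$ operations.

Let $\xi:=1/(32(2\log_2N+1))$. The operation $\mathrm{Search}(h)$ returns exactly the watched blocks with $\|\mathcal B_i(h)\|_F>\xi$. It is implemented in Lemma 5.4. A *dyadic interval* is one of the form $[u2^j,(u+1)2^j]$ with integers $u,j\ge0$.

**The oracle in iteration $t$**

**Step A** (at the start of the iteration, if $N$ divides $t$). Perform update $t/N$ on the towers of all watched blocks. A block with a failed tower becomes exceptional. Every other watched block takes its new tower probe.

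**Step B** (at the start of the iteration, otherwise). For each dyadic interval $[a,t]$ ending at $t$, call $\mathrm{Search}(x_t-x_a)$. Then test $S_{it}\succ\frac34I$ for each block that was returned. If the test holds, the block takes a new direct probe. If not, it becomes exceptional.

**Step C** (for each query $Y$). Call $\mathrm{Search}(\alpha_t(Y,1))$. Test (2.2) by factorization for the returned blocks and for all exceptional blocks. Report the least index that fails, if any.

In Lemmas 5.1–5.3 we feed the exact run to this procedure and take Search to be exact. Let $\mathcal D$ consist of all differences $x_b-x_a$ and all vectors $\alpha_t(Y,1)$ with $Y$ a query of iteration $t$. This is a fixed set of polynomial size.

**Lemma 5.1** *A regular block never becomes exceptional. W.h.p., every probe satisfies $S_{it_i}\succeq\frac34I$ and, for all $h\in\mathcal D$,*
$$\|\mathcal B_i(h)\|_F\ge\tfrac18\|\mathcal F_i(h)\|_{S_{it_i}}, \tag{5.1}$$
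$$\|\mathcal B_i(h)\|_F\le2\|\mathcal F_i(h)\|_{S_{it_i}}\quad\text{if $i$ is regular}. \tag{5.2}$$

**Proof.** The first claim follows from (3.2) and Theorem 4.3(b). The bound on $S_{it_i}$ follows from Theorem 4.3(a) or from the test in Step B.

For the rest, imagine that every tower is run until it fails or ends, and that a direct probe is drawn for every $i$ and $t$. It suffices to treat each of these polynomially many probes. Write $S=S_{it_i}$ and $\Delta=\mathcal F_i(h)$. The matrices $U$ and $V$ come from independent sources. For a fixed $v$, w.h.p. $\|U^Tv\|^2\ge\frac18\|S^{-1/2}v\|^2$ whenever $U$ is produced, and likewise for $V$. This is Theorem 4.3(a) for tower probes and (4.2) for direct ones.

Apply this to $U$ and the columns of $\Delta V$, conditionally on $V$. Then apply it to $V$ and the columns of $\Delta S^{-1/2}$. We obtain
$$\|U^T\Delta V\|_F^2\ge\tfrac18\|S^{-1/2}\Delta V\|_F^2=\tfrac18\|V^T\Delta S^{-1/2}\|_F^2\ge\tfrac1{64}\|\Delta\|_S^2 .$$
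The same two steps with the upper bounds of Theorem 4.3(b) and (4.2) give (5.2). $\square$

**Lemma 5.2** *Assume the conclusions of Lemma 5.1. After Step A or B of iteration $t$, every watched block satisfies $S_{it}\preceq\frac54S_{it_i}$. Every answer given in Step C is correct.*

**Proof.** No multiple of $N$ lies in $(t_i,t]$. So $[t_i,t]$ splits into at most $2\log_2N$ consecutive dyadic intervals. Each was searched at its right endpoint with the present probe in place. None of these searches returned $i$, since the probe is still in use. By (5.1),
$$\|S_{it}-S_{it_i}\|_{S_{it_i}}\le16\,\xi\log_2N\le\tfrac14,$$
and (1.4) gives the first claim.

If a watched block is not returned in Step C, then also $\|\alpha_t\hat F_i(Y)\|_{S_{it_i}}\le8\xi$. Since $8\xi(2\log_2N+1)=\frac14$, we get
$$S_{it}+\alpha_t\hat F_i(Y)\succeq\tfrac34S_{it_i}\succeq\tfrac9{16}I .$$
Thus (2.2) holds for every block that is not tested. $\square$

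The *load* of a call $\mathrm{Search}(h)$ is
$$\operatorname{load}(h):=\sum_{i\text{ watched}}\min\left\{1,\|\mathcal B_i(h)\|_F^2\right\}.$$
The call returns at most $\operatorname{load}(h)/\xi^2$ blocks.

**Lemma 5.3** *Assume the conclusions of Lemma 5.1. The loads of all searches sum to $O(kL)$.*

**Proof.** There are at most $2NT$ searches, so the irregular blocks contribute at most $2k$.

Let $i$ be regular, and consider a search of $[a,t]$ in Step B. By (3.2) and Lemma 5.2 for iteration $t-1$, we have $S_{is}\preceq\frac54S_{it_i}$ for all $s<t$. So (5.2) and (1.4) give
$$\|\mathcal B_i(x_t-x_a)\|_F\le\frac52\sum_{s=a}^{t-1}\|\alpha_s\hat F_i(Y_s)\|_{S_{is}} .$$
Consequently,
$$\min\left\{1,\|\mathcal B_i(x_t-x_a)\|_F^2\right\}\le7(t-a)\sum_{s=a}^{t-1}\mu_{is}(Y_s).$$
This is immediate if some $\mu_{is}(Y_s)$ equals one, and otherwise it is the Cauchy–Schwarz inequality. The searched intervals containing a given $[s,s+1]$ have distinct lengths among $1,2,4,\dots,N/2$. By (3.3), regular blocks therefore contribute at most $7N\cdot144kL/N$ in Step B.

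In Step C the same argument bounds the contribution of a regular block by $7\mu_{it}(Y)$. The second bound in (3.3) completes the proof. $\square$

**Lemma 5.4** *Fix in advance a sequence of polynomially many searches and changes of probes. There is a randomized data structure that w.h.p. performs all the searches exactly, with these costs:*

- *$O^*(m^2+\operatorname{load}(h)\,m^\omega)$ for $\mathrm{Search}(h)$;*
- *$O^*(m^\omega)$ for replacing or deleting one probe;*
- *$O^*((1+k/m)\,m^\omega)$ for installing new tower probes for all watched blocks.*

**Proof.** The products of a probe with $\hat C_i$, $P$ and $Q$ are stored by the towers. For a direct probe they cost $O^*(m^2)$. Thus each entry of $\mathcal B_i(Z,\tau)$ is a known multiple of $\tau$ plus at most $2J$ terms $u^TZv$ with known vectors $u$ and $v$.

Divide the blocks into $\lceil k/m\rceil$ groups of at most $m$. For one group, all $\mathcal B_i(Z,\tau)$ can be evaluated with one product of $Z$ and an $m\times O^*(m)$ matrix, followed by $O^*(m)$ inner products. The coefficient matrix of any linear combination of their entries is a sum of $O^*(m)$ rank-one matrices, which is again one matrix product. Both tasks cost $O^*(m^\omega)$.

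Make the groups the leaves of a balanced binary tree. For each block draw an independent $r_*$-sketch $H_i$ with $r_*^2$ rows. A node $\nu$ stores the $O^*(m^2)$ coefficients of the linear map
$$\sigma_\nu(h):=\sum_{i\text{ watched, below }\nu}H_i^T\operatorname{vec}\mathcal B_i(h)\ \in\mathbb R^{r_*}.$$
A leaf is computed in $O^*(m^\omega)$ operations, and an inner node is the sum of its children. Changing one probe affects one leaf and its ancestors. This proves the last two bounds.

By (4.2), w.h.p., for every search and every node, $\|\sigma_\nu(h)\|^2$ is within a factor two of the sum of $\|\mathcal B_i(h)\|_F^2$ over the watched blocks below $\nu$. To perform a search, descend from the root and enter only nodes with $\|\sigma_\nu(h)\|>\xi/2$. At each leaf entered, evaluate all $\mathcal B_i(h)$ and return the blocks with $\|\mathcal B_i(h)\|_F>\xi$. Every ancestor of such a block is entered, so the answer is exact. The blocks below an entered node contribute at least $\xi^2/8$ to the load. Hence at most $8\operatorname{load}(h)/\xi^2$ nodes are entered at each depth, which gives the first bound. $\square$

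We can now prove the main result.

**Theorem 5.5** *Assume A1 and A2, and let $\epsilon\in(0,1/2]$. There is a randomized algorithm that stops after*
$$O^*\left((kL+m^{15}L^{13})\,m^\omega\right),\qquad L=\ln(5m/\epsilon),$$
*real operations. It either reports failure or returns $\bar Y$ with $0\preceq\bar Y\preceq I$ and $F_i(\bar Y)\succ\frac\epsilon4I$ for all $i$. If A3 holds, it returns such a point with probability at least $3/4$.*

**Proof.** Assume A3 first. Run the method of Section 2 with the oracle of this section and the data structure of Lemma 5.4. We fix the randomness in three stages.

With probability at least $9/10$, the list $R$ satisfies Lemma 3.2. It determines the exact run. Next draw the sketches for the towers and the direct probes, and feed the exact run to the oracle with exact searches. W.h.p. the conclusions of Lemmas 4.4 and 5.1 hold. The resulting sequence of searches and probe changes is independent of the matrices $H_i$, so Lemma 5.4 applies to it. If $c_3$ is large, all these events hold together with probability at least $3/4$.

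In that case the actual computation coincides with the one just analyzed. Indeed, a first difference would be an inexact search or a wrong oracle answer. Lemmas 5.4 and 5.2 exclude both. By Lemma 2.1 the output has the stated properties.

We count the operations.

- The towers cost $O^*((k+m)Lm^\omega)$ by Lemma 4.4. The $O(mL)$ installations in Step A have the same total cost.
- By Lemmas 5.3 and 5.4, the searches cost $O^*(NTm^2+kLm^\omega)$.
- The searches return $O^*(kL)$ blocks in all, counted with multiplicity. Each causes $O^*(m^\omega)$ work.
- At most $k/(NT)$ blocks are exceptional, and each is tested at most $NT$ times. This costs $O(km^\omega)$.
- By Lemma 2.3, the work outside the oracle is $O(NT(nm^\omega+m^6))$.

Since $N=O(m^2L^2)$, $T=O(m^3L^3)$ and $n=O^*(m^{10}L^8)$, the last item is $O^*(m^{15}L^{13}m^\omega)$. The sum is within the stated bound.

Finally, we report failure if this bound is exceeded or an undefined operation occurs, and we verify $\bar Y$ by one scan before returning it. The operation bound and the validity of any returned point then hold in every run, with or without A3. $\square$

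For the Lyapunov system, the theorem also gives the best rate $\lambda$ among matrices of bounded condition number. No margin has to be assumed.

**Corollary 5.6** *Let $\|X_i\|_2\le1$ for all $i$, and let $\kappa\ge1$ and $0<\epsilon_0\le1$. Let $\lambda^*$ be the least $\lambda$ for which (1.3) has a solution with $Y\preceq\kappa I$. With probability at least $3/4$, one can find $\lambda\le\lambda^*+\epsilon_0$ and a solution of (1.3) for this $\lambda$, not necessarily below $\kappa I$, in*
$$O^*\left((kL^2+m^{15}L^{14})\,m^\omega\right),\qquad L=\ln(40m\kappa/\epsilon_0),$$
*real operations.*

**Proof.** The matrix $Y=I$ solves (1.3) for $\lambda=2$. Testing (1.3) on an eigenvector of $Y$ shows that $\lambda^*\ge-2$. For $|\lambda|\le2$, the maps
$$F_i(Y)=\tfrac14(\lambda Y-X_i^TY-YX_i),\qquad F_{k+1}(Y)=Y$$
satisfy A1 and A2. If $\lambda\ge\lambda^*+\epsilon_0/2$, they satisfy A3 with $\epsilon=\epsilon_0/(8\kappa)$, as is seen by dividing an optimal $Y$ by $\kappa$. Whenever the algorithm returns $\bar Y$, the matrix $4\bar Y/\epsilon$ solves (1.3).

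Bisect $[-2,2]$ down to length $\epsilon_0/2$, running the algorithm $O(\ell)$ times at each midpoint. Move the upper end to the midpoint after a success, and the lower end otherwise. We always hold a solution for the upper end. With probability at least $3/4$, the lower end stays below $\lambda^*+\epsilon_0/2$ through all $O(L)$ steps. $\square$

**Remark.** The Lyapunov case already contains the testing of definiteness. Let $M_1,\dots,M_k\in\mathcal S^m$ have norm at most $1/2$. Take $\lambda=0$ and $X_i=-M_i$, so that $F_i(Y)=M_iY+YM_i$. If $M_i\succeq\epsilon I$ for all $i$, then A3 holds with $Y^\epsilon=I$. If some $M_i$ has an eigenvector $v$ with eigenvalue $\beta\le0$, then $v^TF_i(Y)v=2\beta\,v^TYv\le0$ for all $Y\succeq0$, and no point can be returned. Any algorithm with the guarantee of Theorem 5.5 distinguishes these two cases. A smaller exponent of $m$ in the coefficient of $k$ would therefore give a high accuracy definiteness test for $k$ unrelated matrices with that same exponent. This is a reduction, and we claim no unconditional lower bound.

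## Conclusions

A normalized system of $k$ Lyapunov-type inequalities of order $m$ with margin $\epsilon$ can be solved by a randomized cutting plane method at the real arithmetic cost of $O^*(\ln(5m/\epsilon))$ verifications, once $k\ge m^{15}L^{12}$. The method makes many more oracle calls than the best general cutting plane methods. It gains because it chooses its queries so that almost every slack matrix grows monotonically, and then the oracle rarely has to examine any given inequality in full. The main open questions are how far the additive term can be reduced, and whether the same leading term is attainable in finite precision.
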